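# A notion of intrinsic dimension that characterizes Lipschitz regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a real-valued Lipschitz function from $n$ noisy evaluations at points drawn from a distribution $\mu$ on a metric space. Low doubling, box or manifold dimension is known to make this task easy. At a given sample size, however, none of these conditions is necessary.

We give a condition that is both necessary and sufficient. The *observable diameter* of a cell is the largest standard deviation that a 1-Lipschitz function can have on it. For every $\mu$ and every $n$, the minimax risk is within a factor $O(\log^2 n)$ of the best tradeoff between the number of cells in a partition and their observable diameters, and this factor is sharp. In particular, some piecewise-constant regressor is nearly minimax for every distribution. We also answer a question of Kpotufe and Dasgupta [KD12] by determining how much of this can be verified from data. A nearest-neighbor statistic is, up to a squared logarithm, the smallest valid certificate of the risk, simultaneously for all $\mu$. The minimax risk itself can be far smaller, and in general it can be neither verified nor attained without knowing $\mu$.

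*Keywords:* nonparametric regression, notions of dimension, concentration of measure, minimax risk

## 1. Introduction

For which distributions of the predictor $X$ can a Lipschitz function be learned from a modest number of noisy examples? When $X$ is uniform on a cube in $\mathbb R^D$, the best possible risk decays like $n^{-2/(2+D)}$ [Sto82]. Kpotufe and Dasgupta [KD12] gave a tree-based regressor for which $D$ is replaced by $O(d\log d)$, where $d$ is the doubling dimension of the support, and there are now many results of this kind. They supply sufficient conditions. They do not say whether the structure they assume is the only thing that can make regression easy.

In this paper we prove a converse. Suppose that some estimator, of any kind, attains risk $\epsilon^2$ from $n$ samples for all Lipschitz targets. Then the space can be split into $O(n\epsilon^2)$ cells within which, on average over the cells, no 1-Lipschitz function has standard deviation above $O(\epsilon\log n)$. Nothing is assumed about the metric space or the distribution. Since such a partition immediately yields a good estimator, this describes every way in which the distribution of $X$ can lift the curse of dimensionality for Lipschitz regression.

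### 1.1. Intrinsic dimension

The usual notions of dimension count the sets of small diameter needed to cover the data. But a set can be wide and still look like a point to every Lipschitz function. The unit sphere in $\mathbb R^D$ has diameter 2, yet each 1-Lipschitz function on it has standard deviation $O(1/\sqrt D)$. The same happens when low-dimensional data are perturbed by high-dimensional noise: covering numbers become enormous, while regression remains easy.

We therefore count cells on which the measure is *concentrated*, and call the resulting exponent the *observable dimension*. It is easy to see that low observable dimension is sufficient for low risk. Our main theorem is that it is necessary.

### 1.2. Empirical verification

The paper [KD12] ends by asking for a general notion of dimension that can be checked on data and that governs the exponent in risk bounds. For Lipschitz regression the answer has two parts.

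1. If the notion need only give upper bounds, there is an essentially unique best choice, and it is computed from nearest-neighbor distances. No valid procedure using polynomially many points can certify a risk that is smaller by more than $O(\log^2 n)$, for any distribution.
2. If the notion must give the true minimax risk, it is equivalent to observable dimension and cannot be checked in general. The two notions agree, up to logarithms, for distributions that are well approximated by polynomially many points.

### 1.3. Related work

Risk bounds in terms of intrinsic dimension are known for nearest neighbors [KP95, Kpo11], local polynomials [BL07], trees [KD12, LMV21], Lipschitz extension [GKK17], support vector machines [HS21] and neural networks [JSLH23]. Lower bounds for individual distributions are known under structural assumptions. Kpotufe [Kpo11] treats doubling measures, and Bizeul and Klartag [BK25] treat log-concave measures in high dimension.

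General theory expresses the minimax risk through the metric entropy of the function class [YB99]. This leaves the problem of finding the entropy. In the uniform norm, the entropy of the Lipschitz class is governed by covering numbers of the space [KT59]. Corollary 5 is the counterpart in $L_2(\mu)$, for arbitrary $\mu$.

Observable diameter is due to Gromov [Gro99], and the variance form used here is the spread constant of [ABS98]. Funano and Shioya [FS13] studied, qualitatively and for fixed $k$, sequences of spaces that do not contain $k+1$ separated sets of substantial mass. Higher-order Cheeger inequalities [LOT14] similarly produce many disjointly supported functions, but from Laplacian eigenvalues.

At a single scale our argument combines two familiar tools: recursive removal of sparse cuts, charged to the smaller side [KVV04], and the passage from expansion to concentration [GM83]. We also use ball growing [Awe85]. The new ingredients are the link between these decompositions and minimax risk, and a matching procedure that combines all scales without losing a further logarithm.

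The local radius of Definition 3 is familiar from facility location [MP03, BCIS05] and from pointwise regression bounds [Kpo11, SZ24]. The upper bounds that we derive from it are routine; our contribution there is its optimality among all certificates. That argument uses resampling, in the tradition of one-sided inference [Don88]. Other settings in which knowledge of $\mu$ helps greatly appear in [Niy13, DSS13].

## 2. Detailed overview of results

Throughout, $n\ge2$, $\log$ is to base two, balls are closed, and $c,C$ denote positive absolute constants whose values may change.

### 2.1. Statistical setup

Let $(\mathcal X,\rho)$ be a separable metric space with a Borel probability measure $\mu$, called the *design*. We observe $n$ independent pairs $(X_i,Y_i)$ with $X_i\sim\mu$ and $Y_i\in[0,1]$. The target $f(x)=\mathbb E[Y\mid X=x]$ lies in the class $\mathcal F$ of 1-Lipschitz functions from $\mathcal X$ to $[0,1]$.

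Other Lipschitz constants, other response ranges, and Hölder exponents below one can all be absorbed into the metric. Replacing $\rho$ by $\min(\rho,1)$ does not change $\mathcal F$, so we assume $\rho\le1$. Euclidean distances are truncated in this way.

Write $\|\cdot\|$ for the norm of $L_2(\mu)$. The minimax risk of the design is
$$R_n(\mu)\doteq\inf_{f_n}\ \sup\ \mathbb E\|f_n-f\|^2,$$
where the supremum is over all conditional laws of $Y$ with $f\in\mathcal F$. The estimator may be randomized and may depend on $\mu$.

For a finite partition $\mathcal A$, the regressor $f_{n,\mathcal A}$ predicts the average response in the cell of the query, or $1/2$ if that cell holds no data. So that atoms can be split, every point carries an independent uniform tag in $[0,1]$. Cells are measurable subsets of $\mathcal X\times[0,1]$, and distances ignore the tag. Averaging a prediction over the tag of the query gives an ordinary estimator whose risk is no larger.

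### 2.2. Notions of diameter

**Definition 1.** *The observable diameter and the root-mean-square radius of a cell $A$ are given by*
$$\Delta_{\rm obs}^2(A)\doteq\sup_{g\ 1\text{-Lipschitz}}\operatorname{Var}\big(g(X)\mid A\big),\qquad \Delta_{\rm rms}^2(A)\doteq\inf_{z\in\mathcal X}\mathbb E\big[\rho(X,z)^2\mid A\big].$$
*For either notion, $\Delta^2(\mathcal A)\doteq\sum_{A\in\mathcal A}\mu(A)\Delta^2(A)$.*

Clearly $\Delta_{\rm obs}\le\Delta_{\rm rms}\le1$. The second notion is a population analogue of the data diameter of [KD12].

**Definition 2.** *The design has observable dimension at most $d$ at scale $\epsilon$ if some partition with at most $\epsilon^{-d}$ cells has $\Delta_{\rm obs}(\mathcal A)\le\epsilon$. The corresponding tradeoff at sample size $n$ is*
$$\Phi_n(\mu)\doteq\inf_{\mathcal A}\Big(\Delta_{\rm obs}^2(\mathcal A)+\frac{|\mathcal A|}{n}\Big).$$

Thus observable dimension $d$ at scale $n^{-1/(2+d)}$ gives $\Phi_n\le2n^{-2/(2+d)}$. We will compare $\Phi_n$ with a quantity that depends only on the masses of balls.

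**Definition 3.** *The local radius at $x$, and its mean square, are*
$$h_\mu(x)\doteq\min\{r>0:\ r^2\mu(B(x,r))\ge1/n\},\qquad H_n(\mu)\doteq\int h_\mu^2\,d\mu .$$

We have $n^{-1/2}\le h_\mu\le1$. The function $h_\mu$ is 1-Lipschitz, since $B(x,r)\subset B(x',r+\rho(x,x'))$. For the empirical distribution $\mu_n$, the local radius is the least $r$ for which $B(x,r)$ contains at least $1/r^2$ sample points.

### 2.3. Limitations of notions based on balls

Let $X=U+G\in\mathbb R^D$, where $U$ lies in a set of diameter 1 and doubling dimension $d$, and $G\sim N(0,I/D)$ is independent of $U$. Every ball of radius $1/2$ has mass at most $e^{-cD}$. Hence $H_n\ge1/4$ for all $n\le e^{cD}$, and covering arguments give nothing at these sample sizes.

Now split the range of $U$ into at most $(2/\epsilon)^d$ parts of radius $\epsilon$. Assign $X$ to a cell by using its tag to draw $U$ from the conditional law given $X$. For 1-Lipschitz $g$, the Gaussian Poincaré inequality gives $\operatorname{Var}(g(X)\mid U)\le1/D$, and $u\mapsto\mathbb Eg(u+G)$ is 1-Lipschitz. So every cell has $\Delta_{\rm obs}^2\le\epsilon^2+1/D$. Taking $\epsilon=2n^{-1/(2+d)}$ gives
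$$\Phi_n(\mu)\le5n^{-2/(2+d)}+1/D .$$

### 2.4. Building the partition

We first replace $\mu$ by the uniform distribution $\nu$ on a finite multiset $\mathbf Z\subset\mathcal X$, whose repeated points count as distinct elements. We then run the following procedure, in which $\Delta$ is either notion of Definition 1, computed under $\nu$.

> **Procedure** `growCells`$(\mathbf Z,\Delta,L)$
>
> Set $t=L^2/n$, $\ s_i=2^i\sqrt t$ and $\delta_i=s_i/(4L)$. Let $J$ be the least $i\ge0$ with $s_i\ge1$. Initially all points of $\mathbf Z$ are *free*.
>
> **for** $i=0,\dots,J$:
>
> 1. *Attach.* While there are a free point $x$ and an unused point $y$ of a core of stage at most $i-3$ with $\rho(x,y)\le\delta_i$: attach $x$ to that core and mark $y$ as used. The point $x$ is no longer free.
> 2. *Open.* While some set $A$ of free points has $\nu(A)\ge4^{-i}$ and $\Delta(A)\le s_i$: declare $A$ a *core of stage $i$*. Its points are unused and no longer free.
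>
> **return** one cell for each core together with its attached points, and one cell for any remaining free points.

The second step is greedy: it takes concentrated sets at increasing scales. Whatever survives a stage has no large concentrated subset, and we will turn this into a lower bound on the risk. The first step clears a margin around most of each old core, so that the lower bounds from different scales can be added.

### 2.5. Main results

**Theorem 4.** *The following hold for every $n\ge2$.*

*(a) For every design and every partition, $\ \mathbb E\|f_{n,\mathcal A}-f\|^2\le\Delta_{\rm obs}^2(\mathcal A)+|\mathcal A|/n$.*

*(b) Every design has a partition with*
$$|\mathcal A|\le C\,nR_n(\mu)\qquad\text{and}\qquad\Delta_{\rm obs}^2(\mathcal A)\le C\,R_n(\mu)\log^2n .$$
*Consequently,*
$$\frac{c\,\Phi_n(\mu)}{\log^2n}\ \le\ R_n(\mu)\ \le\ \Phi_n(\mu).$$

*(c) The factor $\log^2n$ is sharp. For the uniform design on $(\mathbb R/\mathbb Z)^D$ with the maximum metric and $D=\lceil\ln n\rceil$, we have $\Phi_n\ge c$ and $R_n\le C/\log^2n$.*

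Part (b) has a purely geometric form.

**Corollary 5.** *Let $E(\epsilon)$ be the natural logarithm of the $\epsilon$-covering number of $\mathcal F$ in $L_2(\mu)$, and let $0<\epsilon\le1/2$.*

*(a) If some partition with $k$ cells has $\Delta_{\rm obs}(\mathcal A)\le\epsilon$, then $E(2\epsilon)\le k\ln(1+1/\epsilon)$.*

*(b) If $k=1+E(\epsilon)$, then some partition with at most $Ck$ cells has $\Delta_{\rm obs}(\mathcal A)\le C\epsilon\log(k/\epsilon)$.*

Next we turn to verification. Fix $\mathcal X$ and $n$. An *$m$-point certificate* is a statistic $T$ of $m$ independent draws from the design such that $\mathbb P_\mu(T\ge R_n(\mu))\ge0.9$ for every design $\mu$ on $\mathcal X$.

**Theorem 6.** *The following hold for every design $\mu$.*

*(a) An estimator that does not know $\mu$ has risk at most $8H_n(\mu)$. Moreover, $CH_n(\mu_n)$ is an $n$-point certificate, and $\mathbb EH_n(\mu_n)\le6H_n(\mu)$.*

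*(b) If some set $S$ of $M$ points has $\mathbb E\rho(X,S)^2\le1/n$, then $R_n(\mu)\ge cH_n(\mu)/\log^2(Mn)$.*

*(c) Every $m$-point certificate satisfies*
$$\mathbb P_\mu\Big(T\ge\frac{c\,H_n(\mu)}{\log^2(mn)}\Big)\ge0.7 .$$

In the example of Section 2.3 with $D\ge Cn$, the minimax risk is polynomially small. By part (c), certifying this takes a number of points exponential in a power of $n$. One might still hope to attain $R_n(\mu)$ without certifying it. In general that is impossible too.

**Theorem 7.** *For all $n\ge2$ and $m\ge1$ there is a finite family of designs on the unit ball of $\mathbb R^D$, with $D\le Cn^2\log(mn)$, each of which has $R_n(\mu)\le10/n$. Any estimator that receives $m$ noiseless labeled examples, but is not told the design, has risk at least $1/5$ for some design in the family and some $f\in\mathcal F$.*

Section 3 gives generic upper and lower bounds on the risk. Section 4 analyzes `growCells` in terms of a single-scale quantity, the carving rate. Section 5 bounds that rate and proves Theorem 4(b) and Corollary 5. Section 6 proves Theorem 6. The examples behind Theorem 4(c) and Theorem 7 are in the appendices.

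## 3. Risk bounds in terms of cells and bumps

### 3.1. Upper bounds

*Proof of Theorem 4(a).* Let $\bar f_A$ be the mean of $f$ on the cell $A$, and let $\hat f_A$ be the prediction there. The loss on $A$ is
$$\int_A(f-\bar f_A)^2d\mu+\mu(A)(\hat f_A-\bar f_A)^2 .$$
The first term is at most $\mu(A)\Delta_{\rm obs}^2(A)$. Given that $A$ holds $K\ge0$ data points, $(\hat f_A-\bar f_A)^2$ has expectation at most $1/(2(K+1))$. Since $K$ is binomial, $\mathbb E[1/(K+1)]\le1/(n\mu(A))$. Now sum over the cells. □

We will also use a standard fact [GKKW02, Theorem 7.1]. Least squares over a finite class $\mathcal G$ of $[0,1]$-valued functions has risk at most $2\min_{g\in\mathcal G}\|g-f\|^2+C(1+\ln|\mathcal G|)/n$. Applied to a cover of $\mathcal F$, it gives
$$R_n(\mu)\le2\epsilon^2+C\,\frac{1+E(\epsilon)}{n}\qquad\text{for all }\epsilon>0.\tag{1}$$

### 3.2. A lower bound

**Definition 8.** *A bump family is a finite collection of 1-Lipschitz functions $g_i:\mathcal X\to[0,1]$ with $g_ig_j=0$ for $i\ne j$. Let*
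$$B_n(\mu)\doteq\sup\sum_i\min\big(\|g_i\|^2,1/n\big),$$
*where the supremum is over bump families.*

The constant function 1 shows that $B_n\ge1/n$. The next lemma is Assouad's argument.

**Lemma 9** (Bumps)**.** $R_n(\mu)\ge B_n(\mu)/128$.

*Proof.* Take a bump family and scale down its members so that $\|g_i\|^2\le1/n$. For signs $\sigma_i=\pm1$, let $f_\sigma=\frac12+\frac18\sum_i\sigma_ig_i$. At any two points, at most two of the terms are nonzero, so $f_\sigma\in\mathcal F$. Its values lie in $[3/8,5/8]$. Let $Y$ be Bernoulli with mean $f_\sigma(X)$.

Suppose $\sigma$ and $\sigma'$ differ only in coordinate $i$. The Kullback–Leibler divergence between the two laws of the sample is at most $n\|g_i/4\|^2/(15/64)\le4/15$, so their total variation distance is below $1/2$. On the set $\{g_i>0\}$, the losses of any estimate against $f_\sigma$ and $f_{\sigma'}$ add up to at least $\|g_i\|^2/32$. The expected loss on this set, averaged over $\sigma$, is therefore at least $\|g_i\|^2/128$. These sets are disjoint, so the bounds add. □

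### 3.3. Reduction to a finite set

By separability, there is always a finite set $S$ with $\mathbb E\rho(X,S)^2\le1/n$.

**Lemma 10** (Discretization)**.** *Suppose such a set has $M$ points. Then there is a multiset $\mathbf Z$ of $N=Mn$ points whose uniform distribution $\nu$ satisfies $B_n(\nu)\le10B_n(\mu)$. Moreover, every partition $\mathcal A$ of $\mathbf Z$ induces a partition $\mathcal A'$ for $\mu$ with $|\mathcal A'|=|\mathcal A|$ and*
$$\Delta^2(\mathcal A')\le2\Delta^2(\mathcal A)+4/n,$$
*for either notion of diameter.*

*Proof.* Using the tags, cut each Voronoi cell of $S$ into pieces of mass $1/N$ and a remainder of smaller mass. Represent each piece by the center of its Voronoi cell. The remainders have total mass at most $1/n$. Cut their union into pieces of mass $1/N$, and represent these by arbitrary points. This defines $\mathbf Z$, and a map $\pi$ that sends $\mu$ to $\nu$ with $\mathbb E\rho(X,\pi X)^2\le2/n$.

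Let $\mathcal A'=\{\pi^{-1}A:A\in\mathcal A\}$. For 1-Lipschitz $g$ and any constant $a$,
$$(g(x)-a)^2\le2(g(\pi x)-a)^2+2\rho(x,\pi x)^2 .$$
Integrating over each cell gives the claim for $\Delta_{\rm obs}$. Taking $g=\rho(\cdot,z)$ and $a=0$ gives it for $\Delta_{\rm rms}$.

For a bump family, $\sum_i(g_i(x)-g_i(\pi x))^2\le2\rho(x,\pi x)^2$. Also,
$$\int g_i^2\,d\nu\le2\|g_i\|^2+2\,\mathbb E(g_i(X)-g_i(\pi X))^2 .$$
Hence $B_n(\nu)\le2B_n(\mu)+8/n\le10B_n(\mu)$. □

## 4. Quality of the final partition

In this section we fix $\mathbf Z$, $\nu$ and one of the two notions $\Delta$.

**Definition 11.** *$\mathbf Z$ has carving rate $L$ if the following holds for every $S\subset\mathbf Z$ and every $\delta>0$. There are subsets of $S$, called pieces, that are pairwise more than $\delta$ apart and have total mass at least $\nu(S)/2$, such that each piece $P$ has $\Delta(P)\le L\delta$ or $\nu(P)\le1/n$.*

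Assume that $\mathbf Z$ has carving rate $L$, where $L\ge2$ and $L^2\ge\log n$, and run `growCells`. Since $t\ge4/n$, we have $J\le\frac12\log n\le L^2/2$.

Write $W(A)=\nu(A)\Delta^2(A)$. Explicitly, $W(A)$ is either $\sup_g\min_a\int_A(g-a)^2d\nu$ or $\inf_z\int_A\rho(x,z)^2d\nu$, so $W$ is monotone under inclusion. Two further facts will be used.

First, suppose that $H$ is disjoint from $A$ and that $\phi:H\to A$ is injective. Then
$$W(A\cup H)\le3W(A)+2\int_H\rho(x,\phi x)^2d\nu .\tag{2}$$
To see this, sum $(g(x)-a)^2\le2(g(\phi x)-a)^2+2\rho(x,\phi x)^2$ over $x\in H$, recalling that all points have equal mass.

Second, let $P$ be a set of points that are free at the end of stage $i$. Since $P$ was not opened as a core,
$$\Delta(P)\le s_i\ \Longrightarrow\ \nu(P)<4^{-i},\qquad\text{and hence}\qquad s_i^2\,\nu(P)\le\max\{t,W(P)\}.\tag{3}$$

Define the *price* of a core $A$ of stage $j$ to be $p(A)=s_j^2\nu(A)$. Then $p(A)\ge t$ and $p(A)\ge W(A)$. Let $p^*$ be the total price of all cores. We show that $p^*$ bounds the cost of the partition from above, and the value of a bump family from below.

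### 4.1. The cost of the attached points

**Lemma 12** (Attached points)**.** *At most one third of the mass of any core $A$ is ever used, and the cell built on $A$ has $W\le4p(A)$.*

*Proof.* Let $A$ have stage $j$, and let $H_i$ be the set attached to it at stage $i\ge j+3$. No point of $A$ is used twice, so attachment defines an injection from $\bigcup_iH_i$ into $A$.

We have $\delta_i=s_{i-1}/(2L)$, so $2\delta_i^2\le s_{i-1}^2/4$. By monotonicity and (2),
$$W(H_i)\le3p(A)+\tfrac14s_{i-1}^2\nu(H_i).$$
The points of $H_i$ were free at the end of stage $i-1$. So (3), together with $t\le p(A)$, gives
$$s_{i-1}^2\,\nu(H_i)\le4p(A).\tag{4}$$
Equivalently, $\nu(H_i)\le4^{2-(i-j)}\nu(A)$. The sum of this over $i\ge j+3$ is at most $\nu(A)/3$.

Applying (2) to all the attached points at once, and then (4),
$$W\Big(A\cup\bigcup_iH_i\Big)\le3p(A)+2\sum_i\delta_i^2\nu(H_i)\le3p(A)+\frac{2J}{L^2}\,p(A)\le4p(A).\qquad\square$$

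### 4.2. Bumps from the cores

**Lemma 13** (Total price)**.** $p^*\le577L^2B_n(\nu)$.

*Proof.* For $1\le j\le J$, let $S_j$ consist of the points of stage-$j$ cores that are never used. Stage 0 contributes at most $t$ to $p^*$, so Lemma 12 gives $\sum_{j\ge1}s_j^2\nu(S_j)\ge\frac23(p^*-t)$. Let $I$ be a residue class modulo 3 within $\{1,\dots,J\}$ such that
$$\sum_{j\in I}s_j^2\,\nu(S_j)\ge\tfrac29(p^*-t).$$

If $i>j$ both lie in $I$, then $S_i$ and $S_j$ are more than $\delta_i$ apart. Indeed, when the attach step of stage $i$ stopped, the points of $S_i$ were free, and those of $S_j$ were unused points of cores of stage at most $i-3$.

For each $j\in I$, carve $S_j$ with parameter $\delta_j$. Every resulting piece $P$ has $\nu(P)\le4^{-(j-1)}$, for one of two reasons.

- If $\Delta(P)\le L\delta_j\le s_{j-1}$, this follows from (3), since $P$ was free at the end of stage $j-1$.
- If $\nu(P)\le1/n$, it follows from $1/n\le t\le t/s_{j-1}^2=4^{-(j-1)}$.

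To each piece $P$ of $S_j$ associate the function
$$g_P(x)=\max\{0,\ \delta_j/2-\rho(x,P)\}.$$
These functions are 1-Lipschitz with values in $[0,1]$. Two pieces from stages $i\ge j$ in $I$ are more than $\delta_i\ge\delta_i/2+\delta_j/2$ apart, so the $g_P$ form a bump family.

We have $\int g_P^2\,d\nu\ge s_j^2\nu(P)/(64L^2)$. This lower bound is itself at most $4t/(64L^2)<1/n$, so the truncation at $1/n$ in Definition 8 does not affect it. Therefore
$$B_n(\nu)\ge\sum_{j\in I}\frac{s_j^2}{64L^2}\cdot\frac{\nu(S_j)}2\ge\frac{p^*-t}{576L^2}.$$
Finally, $t=L^2/n\le L^2B_n(\nu)$. □

**Corollary 14.** *The partition returned by* `growCells` *satisfies*
$$|\mathcal A|\le600\,nB_n(\nu)\qquad\text{and}\qquad\Delta^2(\mathcal A)\le2400\,L^2B_n(\nu).$$

*Proof.* Each core has price at least $t$, so $|\mathcal A|\le p^*/t+1$. The set of points that remain free at the end has $\Delta\le1\le s_J$. By (3) its mass is below $4^{-J}\le t$, so it has $W\le t$. Lemma 12 now gives $\Delta^2(\mathcal A)\le4p^*+t$. Apply Lemma 13. □

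## 5. Carving rates

### 5.1. Worst-case rates

For observable diameter, the carving rate does not depend on the size or the geometry of $\mathbf Z$.

**Lemma 15.** *For $\Delta_{\rm obs}$, every $\mathbf Z$ has carving rate $4\log(2n)$.*

*Proof.* Fix $S$ and $\delta$, and put $\eta=1/(2\log(2n))$. For $U\subset P$, let $\partial U$ be the set of points of $P\setminus U$ within distance $\delta$ of $U$.

Start with the single piece $S$. Suppose a piece $P$ of mass above $1/n$ has a nonempty subset $U$ with
$$\nu(U)\le\nu(P)/2\qquad\text{and}\qquad\nu(\partial U)\le\eta\,\nu(U).$$
Then discard $\partial U$, and replace $P$ by $U$ and $P\setminus(U\cup\partial U)$. Repeat for as long as possible. The process terminates, and the final pieces are pairwise more than $\delta$ apart.

Charge each discarded set evenly to the points of the corresponding $U$. Whenever a point is charged, its piece had mass above $1/n$, and that mass is at least halved. So a point is charged at most $\log(2n)$ times, each time by at most $\eta$ times its own mass. The discarded mass is thus at most $\nu(S)/2$.

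Now let $P$ be a final piece of mass above $1/n$, and let $g$ be 1-Lipschitz with median $a$ on $P$. The sets $U_k=\{x\in P:g(x)>a+k\delta\}$, $k\ge0$, have mass at most $\nu(P)/2$, and $U_{k+1}\cup\partial U_{k+1}\subset U_k$. Since $P$ could not be split, $\nu(U_k)\ge(1+\eta)\nu(U_{k+1})$. The same holds for $-g$. Hence the fraction of $P$ on which $|g-a|>k\delta$ is at most $(1+\eta)^{-k}$, and
$$\operatorname{Var}(g\mid P)\le\delta^2\sum_{k\ge0}\frac{2k+1}{(1+\eta)^k}=\delta^2\,\frac{(2+\eta)(1+\eta)}{\eta^2}\le\Big(\frac{2\delta}{\eta}\Big)^2.\qquad\square$$

**Lemma 16.** *For $\Delta_{\rm rms}$, a multiset of $N$ points has carving rate $\log(2N)$.*

*Proof.* Pick $z\in S$, and take the least $k\ge0$ with
$$|S\cap B(z,(k+1)\delta)|\le2\,|S\cap B(z,k\delta)|.$$
Then $k\le\log N$. Make $S\cap B(z,k\delta)$ a piece, delete the larger ball from $S$, and repeat. Each piece has radius at most $\delta\log N$, accounts for at least half of what is deleted with it, and is more than $\delta$ from all later pieces. □

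### 5.2. The characterization

*Proof of Theorem 4(b).* Take $\mathbf Z$ from Lemma 10, and run `growCells` with $\Delta_{\rm obs}$ and $L=4\log(2n)$. By Lemma 15, Corollary 14 and Lemma 10, we obtain a partition for $\mu$ with at most $CnB_n(\mu)$ cells and with $\Delta_{\rm obs}^2(\mathcal A)\le CB_n(\mu)\log^2n$. The additive term $4/n$ is absorbed because $B_n\ge1/n$. Lemma 9 replaces $B_n$ by $R_n$. □

*Proof of Corollary 5.* For (a), replace $f\in\mathcal F$ by its cell means, rounded down to multiples of $\epsilon$, and average over the tag. This moves $f$ by at most $2\epsilon$, and there are at most $(1+1/\epsilon)^k$ outcomes.

For (b), take $n=\lceil k/\epsilon^2\rceil$. By (1), $R_n\le C\epsilon^2$, and so $nR_n\le Ck$. Apply Theorem 4(b). □

## 6. Verifying the risk from data

### 6.1. Properties of the local radius

Write $h=h_\mu$, and let $\mu_N$ be the empirical distribution of $N$ independent draws from $\mu$. The threshold in Definition 3 remains $1/n$.

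**Lemma 17.** *Every partition satisfies $H_n(\mu)\le6\Delta_{\rm rms}^2(\mathcal A)+4|\mathcal A|/n$.*

*Proof.* Take a cell $A$ of positive mass and a point $z$. Put $w=\int_A\rho(x,z)^2d\mu$ and $r^2=2(w+1/n)/\mu(A)$. Markov's inequality gives $\mu(B(z,r))\ge\mu(A)/2$, so $h(z)\le r$. Then $h(x)\le r+\rho(x,z)$ for all $x$, and $\int_Ah^2d\mu\le6w+4/n$. Take the infimum over $z$ and sum over the cells. □

**Lemma 18** (Sampling)**.**

*(a) $\mathbb Eh_{\mu_n}(x)^2\le6h(x)^2$ for every $x$, and $\mathbb EH_n(\mu_n)\le6H_n(\mu)$.*

*(b) If $N\ge n$, then $H_n(\mu_N)\ge H_n(\mu)/640$ with probability at least $0.9$.*

*Proof.* (a) The number of sample points in $B(x,h(x))$ is binomial with mean $a\ge1/h(x)^2$. If this number is at least $a/4$, then $h_{\mu_n}(x)\le2h(x)$. By Chebyshev's inequality the opposite event has probability at most $2h(x)^2$, and $h_{\mu_n}\le1$ always. This proves the first claim. Conditioning on $X_i=x$ only increases the count stochastically, which gives the second.

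(b) Let $\theta^2=1/160$, and call the index $i$ *bad* if $h_{\mu_N}(X_i)\le\theta h(X_i)$. By the minimality of $h(x)$, we have $\mu(B(x,\theta h(x)))\le1/(nh(x)^2)$. So, given $X_i=x$, the expected $\mu_N$-mass of this ball is at most
$$\frac1N+\frac1{nh(x)^2}\le\frac2{nh(x)^2}.$$
The index is bad only if that mass is at least $1/(n\theta^2h(x)^2)$. By Markov's inequality, this has conditional probability at most $2\theta^2$.

Write $H=H_n(\mu)$. If $H<80/n$, the claim follows from $H_n(\mu_N)\ge1/n$. Otherwise consider $N^{-1}\sum_ih(X_i)^2$. It has mean $H$ and variance at most $H/N$, so it falls below $H/2$ with probability at most $1/20$. The bad indices contribute more than $H/4$ to it with probability at most $8\theta^2=1/20$. Outside these two events, $H_n(\mu_N)\ge\theta^2H/4$. □

### 6.2. The optimal certificate

*Proof of Theorem 6.* (a) At a query $x$, put $r=h_{\mu_n}(x)$ and average the responses in $B(x,r)$. There are at least $1/r^2$ of them. Given the $X_i$, the squared bias is at most $r^2$ and the variance is at most $r^2/4$. By Lemma 18(a), the risk is at most $8H_n(\mu)$. By Lemma 18(b), $5120\,H_n(\mu_n)$ is then a certificate. The bound on $\mathbb EH_n(\mu_n)$ is in Lemma 18(a).

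(b) Take $\mathbf Z$ from Lemma 10, so that $N=Mn$. Run `growCells` with $\Delta_{\rm rms}$ and $L=\log(2N)$. By Lemma 16, Corollary 14 and Lemma 10, we obtain a partition for $\mu$ with
$$\Delta_{\rm rms}^2(\mathcal A)+|\mathcal A|/n\le CB_n(\mu)\log^2(Mn).$$
Now apply Lemmas 17 and 9.

(c) Draw $N=5m^2n$ points from $\mu$. Then draw $m$ indices from $\{1,\dots,N\}$ with replacement, and evaluate $T$ on the corresponding points. Each of the following events has probability at least $0.9$:

- $T\ge R_n(\mu_N)$, because $T$ is valid for the design $\mu_N$;
- $H_n(\mu_N)\ge H_n(\mu)/640$, by Lemma 18(b);
- the indices are distinct, because a repetition has probability at most $m^2/(2N)$.

Part (b) applies to $\mu_N$ with $M\le N$. So, with probability at least $0.7$, the indices are distinct and $T\ge cH_n(\mu)/\log^2(mn)$. Conditioned on distinct indices, the input of $T$ is an independent sample from $\mu$. □

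The logarithmic factor in part (b) cannot be improved. Take the uniform design on a bounded-degree expander with about $n^2$ vertices, with distances scaled so that the diameter is 1. Balls of a small constant radius contain fewer than $n$ vertices, so $H_n\ge c$. On the other hand, the Poincaré inequality gives $\Delta_{\rm obs}(\mathcal X)\le C/\log n$, so $R_n\le C/\log^2n$.

## 7. Extensions

We have shown that a design is good for Lipschitz regression exactly when it splits into few concentrated cells, up to a sharp factor of $\log^2n$ in the risk. The partition of Theorem 4 depends on $\mu$, and Theorem 7 shows that this cannot be avoided. The open step of `growCells` is also an exhaustive search. For a design given explicitly on $N$ points, we do not know whether a partition within $\mathrm{polylog}(n)$ of optimal, independently of $N$, can be found in time polynomial in $N$.

Our responses are scalar, whereas [KD12] allows vectors. Observable diameter is sensitive to this difference, since the identity map on a high-dimensional sphere is not concentrated. The natural conjecture is that Theorem 4 holds for responses in $\mathbb R^{D'}$, with a loss independent of $D'$, if Definition 1 uses maps into $\mathbb R^{D'}$. We have not proved this.

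## References

[ABS98] N. Alon, R. Boppana, and J. Spencer. An asymptotic isoperimetric inequality. *Geometric and Functional Analysis*, 8, 1998.

[Awe85] B. Awerbuch. Complexity of network synchronization. *Journal of the ACM*, 32, 1985.

[BCIS05] M. Bădoiu, A. Czumaj, P. Indyk, and C. Sohler. Facility location in sublinear time. *International Colloquium on Automata, Languages and Programming*, 2005.

[BK25] P. Bizeul and B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.

[BL07] P. Bickel and B. Li. Local polynomial regression on unknown manifolds. *IMS Lecture Notes – Monograph Series*, 54, 2007.

[Don88] D. Donoho. One-sided inference about functionals of a density. *Annals of Statistics*, 16, 1988.

[DSS13] M. Darnstädt, H. U. Simon, and B. Szörényi. Unlabeled data does provably help. *Symposium on Theoretical Aspects of Computer Science*, 2013.

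[FS13] K. Funano and T. Shioya. Concentration, Ricci curvature, and eigenvalues of Laplacian. *Geometric and Functional Analysis*, 23, 2013.

[GKK17] L.-A. Gottlieb, A. Kontorovich, and R. Krauthgamer. Efficient regression in metric spaces via approximate Lipschitz extension. *IEEE Transactions on Information Theory*, 63, 2017.

[GKKW02] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[GM83] M. Gromov and V. Milman. A topological application of the isoperimetric inequality. *American Journal of Mathematics*, 105, 1983.

[Gro99] M. Gromov. *Metric Structures for Riemannian and Non-Riemannian Spaces*. Birkhäuser, 1999.

[HS21] T. Hamm and I. Steinwart. Adaptive learning rates for support vector machines working on data with low intrinsic dimension. *Annals of Statistics*, 49, 2021.

[JSLH23] Y. Jiao, G. Shen, Y. Lin, and J. Huang. Deep nonparametric regression on approximate manifolds: non-asymptotic error bounds with polynomial prefactors. *Annals of Statistics*, 51, 2023.

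[KD12] S. Kpotufe and S. Dasgupta. A tree-based regressor that adapts to intrinsic dimension. *Journal of Computer and System Sciences*, 78, 2012.

[KP95] S. Kulkarni and S. Posner. Rates of convergence of nearest neighbor estimation under arbitrary sampling. *IEEE Transactions on Information Theory*, 41, 1995.

[Kpo11] S. Kpotufe. $k$-NN regression adapts to local intrinsic dimension. *Neural Information Processing Systems*, 2011.

[KT59] A. Kolmogorov and V. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14, 1959.

[KVV04] R. Kannan, S. Vempala, and A. Vetta. On clusterings: good, bad and spectral. *Journal of the ACM*, 51, 2004.

[LMV21] W. Liao, M. Maggioni, and S. Vigogna. Multiscale regression on unknown manifolds. arXiv:2101.05119, 2021.

[LOT14] J. R. Lee, S. Oveis Gharan, and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *Journal of the ACM*, 61, 2014.

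[MP03] R. Mettu and C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 32, 2003.

[Niy13] P. Niyogi. Manifold regularization and semi-supervised learning: some theoretical analyses. *Journal of Machine Learning Research*, 14, 2013.

[OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Sto82] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10, 1982.

[SZ24] J. Schmidt-Hieber and P. Zamolodtchikov. Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli*, 30, 2024.

[YB99] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27, 1999.

## Appendix A. On the sharpness of the logarithmic factor

Here we prove Theorem 4(c). Let $\mathcal X=(\mathbb R/\mathbb Z)^D$ with the maximum metric and the uniform design, where $D=\lceil\ln n\rceil$. A $\lambda$-Lipschitz function on $\mathcal X$ satisfies $\sum_i|\partial_ig|\le\lambda$ almost everywhere.

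We first bound entropy in $L_1$. The idea, standard for Boolean functions of small total influence [OD14], is that sets with small boundary have few significant Fourier coefficients.

**Lemma 19.** *There is an absolute constant $C_1$ such that the following holds. Let $a,b>0$ and $q=\lceil2aD/b\rceil$. The Lipschitz functions $g:\mathcal X\to[-a,a]$ with $\sum_i\|\partial_ig\|_1\le b$ can be divided into at most $\exp(e^{D/2}q\ln(3q))$ groups, each of $L_1$-diameter at most $C_1b/D$.*

*Proof.* Represent $g$ by $G(x,u)=\mathbf 1(g(x)>u)$ on $\mathcal X\times[-a,a]$. Then $\|G-G'\|_2^2=\|g-g'\|_1$. For $\omega\in\mathbb Z^D$, let $v(\omega)=\int|\widehat G(\omega,u)|^2du$, where the Fourier transform is in $x$. By Parseval's identity, for $r>0$ and each coordinate vector $e_i$,
$$\sum_\omega4\sin^2(\pi\omega_ir)\,v(\omega)=\|g(\cdot+re_i)-g\|_1\le r\|\partial_ig\|_1 .$$
Multiply by $r^{-3/2}$ and integrate over $(0,1)$. A change of variable shows that $\int_0^14\sin^2(\pi kr)\,r^{-3/2}dr\ge2\sqrt{|k|}$ for every integer $k$. Summing over $i$, we get
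$$\sum_\omega w(\omega)v(\omega)\le b,\qquad\text{where } w(\omega)=\sum_i\sqrt{|\omega_i|}.$$

Choose an absolute constant $\theta$ with $\sum_{k\in\mathbb Z}e^{-\theta\sqrt{|k|}}\le e^{1/4}$, and let $\Omega=\{\omega:w(\omega)\le D/(4\theta)\}$. Then
$$|\Omega|\le e^{D/4}\sum_\omega e^{-\theta w(\omega)}\le e^{D/2}.$$

Discarding the frequencies outside $\Omega$ changes $G$ by at most $4\theta b/D$ in squared norm. Averaging in $u$ over $q$ equal intervals changes $G$ by at most $2a/q\le b/D$ in squared norm, because for each $x$ only one interval is affected. These two orthogonal projections commute. So $G$ is within distance $\sqrt{(4\theta+1)b/D}$ of the ball of radius $\sqrt{2a}$ in a fixed space of real dimension $q|\Omega|$.

That ball is covered by $(1+2\sqrt q)^{q|\Omega|}\le(3q)^{q|\Omega|}$ balls of radius $\sqrt{b/D}$. Group the functions according to the small ball that contains their projection. □

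*Proof of Theorem 4(c).* We pass from $L_1$ to $L_2$ by repeated truncation. Let $\mathcal G_j$ consist of the $2^j$-Lipschitz functions that are bounded by $2^j$ in absolute value and vanish outside a set of mass at most $8^{-j}$. Thus $\mathcal F\subset\mathcal G_0$. The gradient of a Lipschitz function is zero almost everywhere on its zero set, so Lemma 19 applies to $\mathcal G_j$ with $a=2^j$ and $b=4^{-j}$. Fix one member of $\mathcal G_j$ from each group that meets $\mathcal G_j$, and put $\epsilon=C_1/D$.

Given $g_j\in\mathcal G_j$, let $g_j'$ be the representative of its group, so that $\|g_j-g_j'\|_1\le4^{-j}\epsilon$. Write
$$g_j-g_j'=r_j+g_{j+1},$$
where $r_j$ is $g_j-g_j'$ clipped to $[-2^{j+3}\epsilon,\,2^{j+3}\epsilon]$. Then $g_{j+1}$ is $2^{j+1}$-Lipschitz and bounded by $2^{j+1}$. By Markov's inequality it vanishes outside a set of mass at most $8^{-(j+1)}$, so $g_{j+1}\in\mathcal G_{j+1}$. Also,
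$$\|r_j\|^2\le2^{j+3}\epsilon\cdot4^{-j}\epsilon=8\cdot2^{-j}\epsilon^2 .$$

Start from $g_0=f$ and stop after $K=\lceil2\log D\rceil$ steps, when $\|g_K\|^2\le2^{-K}\le D^{-2}$. Then $f$ is within $C/D$ of $\sum_{j<K}g_j'$ in $L_2$. Each value of $q$ that was used is $O(D^7)$, so $E(C/D)\le CD^8e^{D/2}$. Since $e^{D/2}\le\sqrt{en}$, inequality (1) gives $R_n\le C/\log^2n$.

It remains to show that $\Phi_n\ge c$. A partition with more than $n$ cells has $|\mathcal A|/n>1$. Otherwise let $A$ be the random cell containing $X$. The coordinates $X^{(i)}$ are independent, so their mutual informations with $A$ satisfy
$$\sum_iI(X^{(i)};A)\le I(X;A)\le\ln n\le D.$$
Pick $i$ with $I(X^{(i)};A)\le1$, and let $\xi$ be the distance from $X^{(i)}$ to $0$ on the circle. This is a 1-Lipschitz function of $X$, and it is uniform on $[0,1/2]$. Its conditional differential entropy given $A$ is at least $-1-\ln2$. The Gaussian maximizes entropy for a given variance, so by Jensen's inequality,
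$$\Delta_{\rm obs}^2(\mathcal A)\ge\mathbb E\operatorname{Var}(\xi\mid A)\ge\frac1{8\pi e^3}.\qquad\square$$

## Appendix B. On adapting to an unknown design

*Proof of Theorem 7.* Let $q=n^2$ and $M=10mq$. Choose unit vectors $z_{a,e}\in\mathbb R^b$, for $a\in\{1,\dots,M\}$ and $e\in\{0,1\}$, that are pairwise at distance at least 1. This is possible with $b\le C\log M$. Set $D=qb$.

The designs are indexed by keys $\kappa\in\{0,1\}^{q\times M}$. To draw $(X,Y)$, take a fair bit $Y$ and independent uniform indices $a_1,\dots,a_q\in\{1,\dots,M\}$, and put
$$X=q^{-1/2}\big(z_{a_l,\ Y\oplus\kappa(l,a_l)}\big)_{l=1}^q .$$
For a fixed key, two points with different labels differ in every block, so they are at distance at least 1. Hence $Y=f(X)$ for some $f\in\mathcal F$, namely the truncated distance to the points with label 0.

*The risk with a known key.* Partition the support into two cells according to the label. Within a cell, two points whose index vectors differ in $k$ places have squared distance at most $4k/q$.

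Let $g$ be 1-Lipschitz with median $u$ on the cell. Let $K$ be the Hamming distance from $(a_l)$ to the set of index vectors on which $g\le u$. The Efron–Stein inequality gives $\operatorname{Var}K\le q/2$, and $\mathbb P(K=0)\ge1/2$, so $\mathbb EK\le\sqrt q$. Therefore
$$\mathbb E\max(g-u,0)^2\le4\,\mathbb EK/q\le4/n .$$
The same holds for $-g$. So each cell has $\Delta_{\rm obs}^2\le8/n$, and Theorem 4(a) gives $R_n\le10/n$.

*The risk with an unknown key.* Let the key be uniformly random. With probability at least $1-qm/M=0.9$, none of the pairs $(l,a_l)$ of the query occurs among the $m$ examples. On that event, the key bits used by the query are fair and independent of the examples. The label of the query is then a fair bit, independent of the examples and the query point together. The risk averaged over keys is therefore at least $0.9/4>1/5$. □
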